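# Linear convergence of an extrapolated Tikhonov method for degenerate nonconvex semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a semialgebraic, possibly nonconvex function on $\mathbb R^n$ with Lipschitz gradient, subject to linear equality constraints. We combine Tikhonov regularization of the primal and dual variables with extrapolation of growing order. The result is a first-order method that stores a fixed number of vectors. For a generic anchor and almost every starting point, its outputs converge R-linearly to a KKT point and its minimal norm multiplier, provided that an underlying gradient sequence is bounded. Boundedness always holds for coercive objectives. If the objective is twice continuously differentiable, the limit satisfies the second-order necessary condition. No error bound, growth condition or nondegeneracy of the solution is assumed. The rate is asymptotic, has problem-dependent constants, and refers to exact arithmetic.

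**Keywords:** Linearly constrained optimization; Tikhonov regularization; Nonconvex semialgebraic function; Extrapolation; Linear convergence; Minimal norm multiplier.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, let $A$ be a matrix, and let $b\in\operatorname{ran}A$. We study the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
with Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. A KKT pair satisfies $\nabla f(x)+A^T\lambda=0$ and $Ax=b$. Unconstrained minimization is the case $A=0$, $b=0$.

For convex $f$, a vanishing Tikhonov term steers inertial dynamics towards the solution of minimal norm. Extending a system of Chbani, Riahi and Battahi [1], Zhu, Hu and Fang [2] regularized both variables and considered
$$\begin{cases}\ddot x+\dfrac{\alpha}{t^q}\dot x+t^s\Big(\nabla_x\mathcal L(x,\lambda)+\dfrac{c}{t^p}x\Big)=0,\\[2mm] \dot\lambda-t^{q+s}\Big(\nabla_\lambda\mathcal L(x+\theta t^q\dot x,\lambda)-\dfrac{c}{t^p}\lambda\Big)=0.\end{cases}\tag{2}$$
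For suitable parameters, they proved that the trajectory follows the solution of
$$\nabla f(x)+A^T\lambda+\epsilon x=0,\qquad Ax-b=\epsilon\lambda,\tag{3}$$
with $\epsilon=c/t^p$, and converges strongly to the minimal norm KKT pair. The rates are polynomial, and the path (3) itself violates the constraint by $\epsilon\|\lambda\|$. Li and Xiao [3] recently treated the critical coefficient $c/t^2$. They showed that their residual has exactly that order unless the selected solution is zero.

Without convexity, rates usually come from the Łojasiewicz inequality $|f(x)-f(x^*)|^\vartheta\le C\|\nabla f(x)\|$, which semialgebraic functions satisfy [4, 5]. This theory gives linear convergence when $\vartheta\le1/2$. Otherwise it gives $\mathcal O(k^{-(1-\vartheta)/(2\vartheta-1)})$, and the exponent can be arbitrarily small. A generic linear perturbation removes degeneracy [6], but it changes the problem. Davis, Drusvyatskiy and Jiang [7] went past the Łojasiewicz rate under fourth-order growth. Their adaptive gradient method locally reaches accuracy $\delta$ in $\mathcal O(\log^2(1/\delta))$ steps.

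We show that the regularization in (3) leads to a linear rate for every Łojasiewicz exponent. The dual Tikhonov term makes the maximum over $\lambda$ finite, and so it turns (3) into a gradient equation. For an *anchor* $a\in\mathbb R^n$ and $\varphi(x)=\frac12\|Ax-b\|^2$,
$$\Psi_\epsilon(x):=\varphi(x)+\epsilon f(x)+\frac{\epsilon^2}{2}\|x-a\|^2=\epsilon\max_\lambda\Big\{\mathcal L(x,\lambda)+\frac\epsilon2\big(\|x-a\|^2-\|\lambda\|^2\big)\Big\}.\tag{4}$$
When $a=0$, the critical points of $\Psi_\epsilon$ are the primal solutions of (3). Our *base sequence* is
$$x_{k+1}=x_k-\gamma\nabla\Psi_{\epsilon_k}(x_k),\qquad \epsilon_k=\frac1{\log(k+3)}.\tag{5}$$
Its role is to select a solution, which it approaches very slowly. From time to time we copy $x_k$, run the same recursion with a power-law coefficient as in (2), and extrapolate the iterates to $\epsilon=0$. The contributions are as follows.

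**(a)** Let $f$ be semialgebraic with Lipschitz gradient, and let $\gamma$ be below the usual step size bound. For a generic anchor and almost every starting point with bounded base sequence, the method computes a KKT pair of (1) to accuracy $\delta$ with $\mathcal O(\log(1/\delta))$ gradients and matrix-vector products. The point is second-order stationary if $f\in C^2$. Coercivity implies the boundedness. Without constraints, a coercive $f$ only needs a locally Lipschitz gradient and a small enough step, so all coercive polynomials are covered (Theorem 3.1, Proposition 3.1 and Corollary 3.1).

**(b)** Under the same genericity and boundedness conditions, the primal linear rate persists for smooth nonlinear semialgebraic constraints, including conic ones. The limit is stationary for the infeasibility. It is a KKT point if it is feasible and a constraint qualification holds there (Corollary 3.2).

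We know of no earlier first-order method with a linear rate on this class. Several ingredients are classical. Extrapolation along penalty paths goes back to Fiacco and McCormick [8]. Bach [9] analyzed fixed-order extrapolation of smoothed nondegenerate problems, and [10] treats regularized linear systems. Puiseux expansions underlie the Newton-based endgames of numerical algebraic geometry [11, 12]. Generic anchors appear in probability-one homotopies [13]. Lemma 3.2 adapts the saddle avoidance principle of [14], and Lemma 3.3 uses Neishtadt's iteration on shrinking complex domains [15].

Section 2 describes the critical points of $\Psi_\epsilon$ and the extrapolation rule. Section 3 states the method and proves its convergence. Section 4 gives two examples.

## 2. Preliminary results

We allow any function $\varphi$ in the definition of $\Psi_\epsilon$, subject to the following standing assumption.

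**Assumption 2.1.** The functions $f,\varphi:\mathbb R^n\to\mathbb R$ are semialgebraic and continuously differentiable. Their gradients are Lipschitz on an open convex set $\mathcal V$, with constants $L_f$ and $L_\varphi$, and
$$0<\gamma(L_\varphi+L_f+1)<1.$$

Write $G_\epsilon=\nabla\Psi_\epsilon$ and $T_\epsilon=I-\gamma G_\epsilon$. For $0<\epsilon\le1$, the map $\gamma G_\epsilon$ is Lipschitz on $\mathcal V$ with a constant less than $1$. Hence
$$\Psi_\epsilon(T_\epsilon x)\le\Psi_\epsilon(x)-\frac\gamma2\|G_\epsilon(x)\|^2\qquad\text{if }x,\,T_\epsilon x\in\mathcal V.\tag{6}$$
We also have $0<\epsilon_k-\epsilon_{k+1}\le\epsilon_k^2/(k+3)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

We use the standard facts on semialgebraic sets from [16]: stability under first-order definitions, cell decomposition, dimension of images and fibers, and Sard's theorem. We also use Puiseux's theorem: near $0^+$, a semialgebraic function of $\epsilon$ is a convergent Laurent series in $\epsilon^{1/m}$ for some integer $m$. Thus it either vanishes identically near $0^+$, or has constant sign and is bounded below in modulus by a power of $\epsilon$. If it is bounded, it is holomorphic in $\epsilon^{1/m}$ near $0$.

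There is a dense open semialgebraic set $U\subset\mathbb R^n$ with the following property. On each connected component of $U$, each coordinate $w$ of $\nabla f$ and $\nabla\varphi$ satisfies
$$Q(x,w(x))=0,\qquad \partial_wQ(x,w(x))\ne0\tag{7}$$
for some polynomial $Q$. To see this, take a nonzero polynomial vanishing on the graph of $w$. Partition $\mathbb R^n$ according to the multiplicity of the root $w(x)$, and use the corresponding $w$-derivative on the interior of each piece. By (7), $f$ and $\varphi$ are analytic on $U$.

**Lemma 2.1.** *There is a semialgebraic set $\mathcal N\subset\mathbb R^n$ of dimension less than $n$, depending only on $f$ and $\varphi$, with the following property. If $a\notin\mathcal N$, then for all small $\epsilon>0$ the critical points of $\Psi_\epsilon$ lie in $U$ and are nondegenerate. They form finitely many disjoint continuous semialgebraic curves.*

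*Proof.* Put $\Theta_\epsilon(x)=x+\epsilon^{-2}(\nabla\varphi(x)+\epsilon\nabla f(x))$, so that $G_\epsilon=\epsilon^2(\Theta_\epsilon-a)$. Let $\Sigma$ be the set of pairs $(\epsilon,\Theta_\epsilon(x))$ with $\epsilon>0$ such that either $x\notin U$ or $D\Theta_\epsilon(x)$ is singular. By Sard's theorem, each slice of $\Sigma$ at fixed $\epsilon$ has dimension less than $n$. Hence $\dim\Sigma\le n$.

Let $\mathcal N$ consist of those $a$ for which $\{\epsilon:(\epsilon,a)\in\Sigma\}$ contains an interval. Then $\dim\mathcal N\le n-1$. For $a\notin\mathcal N$, only finitely many $\epsilon$ satisfy $(\epsilon,a)\in\Sigma$. For all smaller $\epsilon$, the critical points lie in $U$ and are nondegenerate, hence isolated and finite in number. Cell decomposition gives the curves. ∎

From now on $a\notin\mathcal N$. By a *branch* we mean one of these curves whose limit as $\epsilon\downarrow0$ exists and lies in $\mathcal V$. Each of the other curves eventually avoids any given compact subset of $\mathcal V$. For a branch $\chi$, put $H(\epsilon)=\nabla^2\Psi_\epsilon(\chi(\epsilon))$.

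The next lemma shows that, after rescaling, the gradient is holomorphic around a branch, even at $\epsilon=0$.

**Lemma 2.2.** *There are positive integers $m,\beta,\kappa$ and numbers $\rho,\epsilon_*\in(0,1)$ such that the following holds for every branch $\chi$. Put $z=\epsilon^{1/m}$ and $P=\epsilon^\beta H^{-1}$, and let the tube $\mathcal T(\epsilon)$ be the closed ball with center $\chi(\epsilon)$ and radius $\rho\epsilon^\kappa$.*

*(i) The maps $\chi$, $H$ and $P$ are holomorphic in $z$ near the disc $|z|\le\epsilon_*^{1/m}$, and $\|P\|\le1$ on that disc.*

*(ii) For real $0<\epsilon\le\epsilon_*$ and $\|\xi\|\le\rho$,*
$$G_\epsilon(\chi+\epsilon^\kappa\xi)=\epsilon^\kappa\big(H\xi+\epsilon^{\beta+1}R(z,\xi)\big).\tag{8}$$
*Here $R$ is holomorphic near the complex set $\{|z|\le\epsilon_*^{1/m},\ \|\xi\|\le\rho\}$. On that set, $R(z,0)=0$ and $\epsilon_*\|\partial_\xi R\|\le\frac14$.*

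*(iii) For $0<\epsilon\le\epsilon_*$, the tubes lie in $\mathcal V$, and tubes of distinct branches are at distance at least $\epsilon^\kappa$.*

*Proof.* Since $\gamma\|H\|\le1$, both $\chi$ and $H$ are bounded semialgebraic functions of $\epsilon$. Choose $\beta$ so that $\epsilon^\beta H^{-1}\to0$ for every branch. Puiseux's theorem gives (i).

For small $\epsilon$, each branch stays in one component of $U$. Choose an integer $K$ such that $\epsilon^K$ is, for small $\epsilon$, a lower bound for each of the following:

- the distance from a branch to the complement of $U$;
- the distance between distinct branches;
- the numbers $|\partial_wQ(\chi,w(\chi))|$ in (7).

Take $\kappa=K+\beta+1$. This gives (iii).

Fix a coordinate $w$ of $\nabla f$ or $\nabla\varphi$, and put
$$W=\epsilon^{-\kappa}\big(w(\chi+\epsilon^\kappa\xi)-w(\chi)\big).$$
The Lipschitz condition gives $|W|\le C\|\xi\|$. Expand $Q(\chi+\epsilon^\kappa\xi,\,w(\chi)+\epsilon^\kappa W)=0$ by Taylor's formula, and divide by $\epsilon^\kappa\partial_wQ(\chi,w(\chi))$. We obtain
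$$W=\langle\nabla w(\chi),\xi\rangle+\epsilon^{\beta+1}S(\epsilon,\xi,W),$$
where $S$ is a polynomial in $(\xi,W)$ whose monomials have degree at least two. The coefficients of $S$, and the vector $\nabla w(\chi)$, are bounded semialgebraic functions of $\epsilon$. After replacing $m$ by a multiple, they are holomorphic in $z$.

By the implicit function theorem, this equation has a unique small solution near $(z,\xi)=(0,0)$. The solution is holomorphic and vanishes at $\xi=0$. Since $|W|\le C\|\xi\|$, it agrees with $W$ for small real arguments with $z>0$. Applying this to every coordinate gives (8). Finally, choose $\rho$ and then $\epsilon_*$ small enough. ∎

For $0<\epsilon\le\epsilon_*$, $v\in\mathbb R^n$ and $x\in\mathcal T(\epsilon)$, Lemma 2.2 yields
$$\|Hv\|\ge\epsilon^\beta\|v\|,\qquad\|\nabla^2\Psi_\epsilon(x)-H\|\le\tfrac14\epsilon^\beta,\qquad\|G_\epsilon(x)\|\ge\tfrac34\epsilon^\beta\|x-\chi\|,\tag{9}$$
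and also
$$\|\chi'(\epsilon)\|+\|H'(\epsilon)\|\le C/\epsilon,\qquad\|x-\chi(0)\|\le C\epsilon^{1/m}.\tag{10}$$
Since $H(\epsilon)$ is nonsingular, its signature is constant. We call a branch *stable* if $H(\epsilon)$ is positive definite.

We now define the extrapolation rule. For integers $N,M\ge1$ and $\nu\ge2$, set
$$\zeta_t=(N/t)^{1/M^2},\qquad \mathcal I=\{2N-\lfloor N/\nu\rfloor,\dots,2N\},\qquad w_t=\prod_{j\in\mathcal I\setminus\{t\}}\frac{\zeta_j}{\zeta_j-\zeta_t}.\tag{11}$$

**Lemma 2.3.** *We have $\sum_{t\in\mathcal I}|w_t|\le(22M^2\nu)^{N/\nu}$. If $X$ is holomorphic near the disc $|\zeta|\le3$, then*
$$\Big\|X(0)-\sum_{t\in\mathcal I}w_tX(\zeta_t)\Big\|\le2^{-N/\nu}\max_{|\zeta|=3}\|X(\zeta)\|.$$

*Proof.* Let $d=\lfloor N/\nu\rfloor$. For $N\le t\le2N$, we have $\frac12\le\zeta_t\le1$ and $|d\zeta_t/dt|\ge1/(4M^2N)$. Hence $|w_{2N-i}|\le(4M^2N)^d/(i!\,(d-i)!)$. For $d\ge1$, summation gives
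$$\sum|w_t|\le\frac{(8M^2N)^d}{d!}\le\Big(\frac{8eM^2N}{d}\Big)^d\le(8eM^2\nu)^{N/\nu}.$$
The last step holds because the third expression increases with $d$ on $(0,N/\nu]$. The case $d=0$ is trivial.

The $w_t$ are the values at $0$ of the Lagrange basis polynomials. By the residue theorem, the extrapolation error equals
$$\frac1{2\pi \mathrm i}\oint_{|\zeta|=3}\frac{X(\zeta)}{\zeta}\prod_{t\in\mathcal I}\frac{\zeta_t}{\zeta_t-\zeta}\,d\zeta.$$
Each of the $d+1$ factors in the product has modulus at most $\frac12$. ∎

## 3. Convergence analysis

A *probe* with parameters $(N,M,\nu)$ starts from $u_0=x_N$ and computes $u_{t+1}=T_{\eta_t}u_t$ for $0\le t<2N$, where
$$\eta_t=\begin{cases}\epsilon_N+\dfrac tN\,(8^{-M}-\epsilon_N),&0\le t\le N,\\[2mm] 8^{-M}(N/t)^{1/M},&N\le t\le2N.\end{cases}\tag{12}$$
It returns $\sum_{t\in\mathcal I}w_tu_t$. Probes do not affect the base sequence. Suitable values of $M$ and $\nu$ depend on the problem, so the method searches for them.

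**Algorithm 1.** Fix a list of pairs $(M,\nu)$ in which every pair of integers $M\ge1$, $\nu\ge2$ occurs infinitely often. Start with its first entry. In round $i=1,2,\dots$, put $N=2^i$ and do the following.

1. Continue (5) up to $x_N$.
2. Run the probe $(N,M,\nu)$ and output its result $\bar x_i$.
3. If the current entry was also used in round $i-1$, test whether
$$\|\bar x_i-x_N\|\le\epsilon_N^{1/(2M)}\qquad\text{and}\qquad\|\bar x_i-\bar x_{i-1}\|\le2^{-N/(4\nu)}.\tag{13}$$
If either inequality fails, move to the next entry of the list.

The sum in a probe can be accumulated as the probe runs, so only a fixed number of vectors is stored. Rounds $1,\dots,i$ use fewer than $5\cdot2^i$ evaluations of $(\nabla f,\nabla\varphi)$.

We first show that the base sequence cannot keep moving between branches.

**Lemma 3.1.** *If the base sequence stays in a compact subset of $\mathcal V$, then there is a branch such that $x_k\in\mathcal T(\epsilon_k)$ for all large $k$.*

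*Proof.* Let $\mathcal C\subset\mathcal V$ be a compact polytope containing the sequence. Denote the branches by $\chi_j$ and their tubes by $\mathcal T_j$. Put $g_k=\|G_{\epsilon_k}(x_k)\|$. All indices below are large.

Consider the minimum of $\|G_\epsilon\|$ over the points of $\mathcal C$ outside the interiors of the tubes. When that set is nonempty, the minimum is a positive semialgebraic function of small $\epsilon$. Hence it exceeds $\epsilon^K$ for some integer $K>\kappa$.

Call $k$ *close* if $g_k\le\epsilon_k^K$. In that case $x_k\in\mathcal T_{j(k)}(\epsilon_k)$ for a unique $j(k)$. If $k$ and $k+1$ are both close, then $j(k+1)=j(k)$. Indeed, the step has length $o(\epsilon_k^\kappa)$, the tubes move by $\mathcal O(1/k)$, and distinct tubes are $\epsilon_k^\kappa$ apart.

The derivative $\partial_\epsilon\Psi_\epsilon$ is bounded on bounded sets. Thus (6) gives
$$\Psi_{\epsilon_{k+1}}(x_{k+1})\le\Psi_{\epsilon_k}(x_k)-\frac\gamma2g_k^2+C(\epsilon_k-\epsilon_{k+1}),$$
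and so $\sum g_k^2<\infty$. The critical value $c_j(\epsilon)=\Psi_\epsilon(\chi_j(\epsilon))$ has derivative $(\partial_\epsilon\Psi_\epsilon)(\chi_j(\epsilon))$, which is bounded. Therefore $E_k^j=\Psi_{\epsilon_k}(x_k)-c_j(\epsilon_k)$ satisfies
$$E^j_{k+1}\le E_k^j-\frac\gamma2g_k^2+\frac Ck.\tag{14}$$

Call $k$ *quiet* if $g_k\le k^{-1/4}$. Since $\sum g_k^2<\infty$, every interval $(k,2k]$ contains a quiet index. Quiet indices are close. For them, (9) gives
$$|E_k^{j(k)}|\le\frac1{2\gamma}\|x_k-\chi_{j(k)}(\epsilon_k)\|^2\le C\epsilon_k^{-2\beta}k^{-1/2}\le k^{-1/3}.$$

Let $k<k'$ be consecutive quiet indices, and put $j=j(k)$ and $j'=j(k')$. For $k<l<k'$, we have $C/l\le\frac\gamma4g_l^2$. Sum (14) from $k$ to $k'-1$, and use $E^j_{k'}=E^{j'}_{k'}+c_{j'}(\epsilon_{k'})-c_j(\epsilon_{k'})$. This gives
$$c_{j'}(\epsilon_{k'})-c_j(\epsilon_{k'})+\frac\gamma4\sum_{k<l<k'}g_l^2\le3k^{-1/3}.\tag{15}$$

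If $j'\ne j$, some index $l\in(k,k')$ is not close. Then $g_l>\epsilon_{2k}^K$, and (15) forces $c_{j'}(\epsilon_{k'})<c_j(\epsilon_{k'})$. The finitely many semialgebraic functions $c_j$ have a fixed order near $0^+$. So the branch changes only finitely often along the quiet indices.

After the last change, (15) gives $g_l\le Cl^{-1/6}$ for all $l$. Thus every large index is close, and $j(l)$ is eventually constant. ∎

**Lemma 3.2.** *The following set of starting points has Lebesgue measure zero: those whose base sequence stays in $\mathcal V$ and eventually lies in the tubes of a branch that is not stable.*

*Proof.* Fix such a branch and a large $k_0$. Let $Z$ be the set of points whose orbit under (5), started at time $k_0$, lies in $\mathcal T(\epsilon_k)$ for every $k\ge k_0$. This set is closed.

Let $v_k$ be the difference of two such orbits, and write $H_k=H(\epsilon_k)$. By (9),
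$$v_{k+1}=v_k-\gamma(H_k+E_k)v_k,\qquad\|E_k\|\le\tfrac14\epsilon_k^\beta.$$
Using $\gamma\|H_k\|\le1$, we obtain
$$\langle H_kv_{k+1},v_{k+1}\rangle\le\langle H_kv_k,v_k\rangle-\gamma\|H_kv_k\|^2+\gamma\|E_kv_k\|^2\le\langle H_kv_k,v_k\rangle-\frac\gamma2\epsilon_k^{2\beta}\|v_k\|^2.$$
Moreover, $\|v_{k+1}\|\le2\|v_k\|$, and $\|H_{k+1}-H_k\|\le C/k$ by (10). Hence $\langle H_kv_k,v_k\rangle$ is nonincreasing for $k\ge k_0$. It tends to zero because the tubes shrink. Consequently $\langle H_{k_0}v_{k_0},v_{k_0}\rangle\ge0$.

The matrix $H_{k_0}$ has a negative eigenvalue. Every line parallel to a corresponding eigenvector therefore meets $Z$ at most once. By Fubini's theorem, $Z$ is null.

Each $T_{\epsilon_k}$ is injective on $\mathcal V$ with a Lipschitz inverse. So the starting points whose orbit stays in $\mathcal V$ and has $x_{k_0}\in Z$ form a null set. Take the union over $k_0$ and over the branches. ∎

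The next lemma produces the linear rate. A probe never reaches the critical point of any single $\Psi_\epsilon$, since it lags behind the branch. We show that, up to an exponentially small error, the lagging iterates lie on another holomorphic curve with the same endpoint.

**Lemma 3.3.** *Suppose that $x_k\in\mathcal T(\epsilon_k)$ for all large $k$, where the branch $\chi$ is stable, and put $x^*=\chi(0)$. Then there are $M\ge m$, $\nu\ge2$ and $C$ such that, for all large $N$, the probe $(N,M,\nu)$ returns a point within distance $C2^{-N/\nu}$ of $x^*$.*

*Proof.* Fix a multiple $M$ of $m$ with $M\ge\beta+\kappa$ and $2^{-M}\le\epsilon_*$. Constants may depend on $M$, but not on $N$ or $\nu$.

*Step 1: the probe stays in the tube.* By (9), the Hessian of $\Psi_\epsilon$ on $\mathcal T(\epsilon)$ lies between $\frac34\epsilon^\beta I$ and $\gamma^{-1}I$. Hence
$$\|T_\epsilon u-T_\epsilon u'\|\le\big(1-\tfrac34\gamma\epsilon^\beta\big)\|u-u'\|\qquad\text{for }u,u'\in\mathcal T(\epsilon).\tag{16}$$
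For large $N$, we have $\epsilon_N\le\eta_t\le8^{-M}$ and $|\eta_{t+1}-\eta_t|\le1/N$. If $u_t\in\mathcal T(\eta_t)$, then (10) and (16) give
$$\|u_{t+1}-\chi(\eta_{t+1})\|\le\rho\eta_t^\kappa-\tfrac34\gamma\rho\,\eta_t^{\beta+\kappa}+\frac{C}{N\epsilon_N}\le\rho\eta_{t+1}^\kappa.$$
The last inequality holds for large $N$ because $N\epsilon_N^{\beta+\kappa+1}\to\infty$. Since $u_0\in\mathcal T(\eta_0)$, induction gives $u_t\in\mathcal T(\eta_t)$ for $0\le t\le2N$.

*Step 2: an almost invariant holomorphic curve.* For complex $\zeta$ with $|\zeta|<4$, put
$$\epsilon=(\zeta/8)^M,\qquad z=(\zeta/8)^{M/m},\qquad\sigma(\zeta)=\zeta\big(1+\zeta^{M^2}/N\big)^{-1/M^2}.$$
Then $|\epsilon|\le\epsilon_*$, so $\chi$, $H$, $P$ and $R$ are holomorphic in $\zeta$. For $t\ge N$, the point $\zeta_t$ corresponds to $\epsilon=\eta_t$, and $\sigma(\zeta_t)=\zeta_{t+1}$. For large $N$,
$$|\sigma(\zeta)-\zeta|\le C|\zeta|^{M^2+1}/N.\tag{17}$$

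For a holomorphic map $u$, write $\|u\|_r=\sup_{|\zeta|<r}\|u(\zeta)\|$ and
$$\mathcal Du=\epsilon^{-\beta-\kappa}(u\circ\sigma-u).$$
Let $3\le r\le4$ and $0<\delta\le1$, with $\delta N$ above a suitable constant. If $|\zeta|<r-\delta$, the segment from $\zeta$ to $\sigma(\zeta)$ lies in the disc of radius $r-\delta/2$. There Cauchy's estimate gives $\|u'\|\le2\|u\|_r/\delta$. Since $M\ge\beta+\kappa$, the factor $|\epsilon|^{-\beta-\kappa}|\zeta|^{M^2+1}$ is bounded. By (17), $\mathcal Du$ has a removable singularity at $0$, and
$$\|\mathcal Du\|_{r-\delta}\le\frac{C}{\delta N}\|u\|_r.\tag{18}$$

For a holomorphic $\xi$ with $\|\xi\|_r\le\rho$, define
$$\mathcal F\xi=-P\big[\epsilon R(z,\xi)+\gamma^{-1}\mathcal D(\chi+\epsilon^\kappa\xi)\big].$$
If $\xi$ is real on the real axis and $X=\chi+\epsilon^\kappa\xi$, then (8) gives, for $0<\zeta\le1$,
$$X\circ\sigma-T_\epsilon X=\gamma\epsilon^\kappa H(\xi-\mathcal F\xi).\tag{19}$$

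Take $\delta=\Gamma/N$, where $\Gamma$ is a sufficiently large constant. By (18) and Lemma 2.2,
$$\|\mathcal F0\|_{4-\delta}\le\frac C\Gamma\le\frac\rho2,\qquad\|\mathcal F\xi-\mathcal F\tilde\xi\|_{r-\delta}\le\Big(\frac14+\frac C\Gamma\Big)\|\xi-\tilde\xi\|_r\le\frac12\|\xi-\tilde\xi\|_r,$$
whenever $\|\xi\|_r,\|\tilde\xi\|_r\le\rho$.

Set $\xi_0=0$, $\xi_{j+1}=\mathcal F\xi_j$, $r_j=4-j\delta$ and $J=\lfloor N/\Gamma\rfloor-1$. Then $r_{J+1}\ge3$. By induction, for $0\le j\le J$,
$$\|\xi_j\|_{r_j}\le\rho,\qquad\|\xi_{j+1}-\xi_j\|_{r_{j+1}}\le2^{-j-1}\rho.$$
All the $\xi_j$ are real on the real axis.

Put $X=\chi+\epsilon^\kappa\xi_J$. This map is holomorphic near $|\zeta|\le3$, is bounded there independently of $N$, and satisfies $X(0)=x^*$. For $N\le t\le2N$, we have $X(\zeta_t)\in\mathcal T(\eta_t)$, and (19) gives
$$\|X(\zeta_{t+1})-T_{\eta_t}X(\zeta_t)\|\le2^{-J-1}\rho.\tag{20}$$

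*Step 3: extrapolation.* For $N\le t\le2N$, we have $\eta_t\ge8^{-M}/2$. So the contraction factor in (16) is at most $1-c$, with $c$ independent of $N$. By Step 1 and (20),
$$\|u_{t+1}-X(\zeta_{t+1})\|\le(1-c)\|u_t-X(\zeta_t)\|+2^{-J-1}\rho.$$
Since $J+1\ge N/\Gamma-1$, there is $c_1>0$ such that $\|u_t-X(\zeta_t)\|\le Ce^{-c_1N}$ for $3N/2\le t\le2N$. This range contains $\mathcal I$. Lemma 2.3 now gives
$$\Big\|\sum_{t\in\mathcal I}w_tu_t-x^*\Big\|\le C2^{-N/\nu}+C(22M^2\nu)^{N/\nu}e^{-c_1N}.$$
Choose $\nu\ge2$ so large that $\nu^{-1}\log(44M^2\nu)\le c_1$. Then the second term is also at most $C2^{-N/\nu}$. ∎

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $a\notin\mathcal N$. The following is true for Lebesgue almost every $x_0$. If the base sequence stays in a compact subset of $\mathcal V$, then:*

*(i) It converges to a point $x^*$, which is the limit as $\epsilon\downarrow0$ of a curve of nondegenerate local minimizers of $\Psi_\epsilon$.*

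*(ii) There are $C,c>0$ such that, after $k$ evaluations of $(\nabla f,\nabla\varphi)$, the latest output $\bar x$ of Algorithm 1 satisfies*
$$\|\bar x-x^*\|\le Ce^{-ck}.$$

*Proof.* By Lemmas 3.1 and 3.2, outside a null set of starting points the base sequence eventually lies in the tubes of a stable branch $\chi$. Put $x^*=\chi(0)$. By (10), $\|x_k-x^*\|\le C\epsilon_k^{1/m}$, which proves (i).

Let $(M,\nu)$ be the pair from Lemma 3.3. If it is used in two consecutive late rounds $i-1$ and $i$, then, with $N=2^i$,
$$\|\bar x_i-x_N\|\le C\epsilon_N^{1/m},\qquad\|\bar x_i-\bar x_{i-1}\|\le C2^{-N/(2\nu)}.$$
Both tests in (13) therefore pass once $i$ is large.

If the algorithm changed its entry infinitely often, it would adopt this pair in arbitrarily late rounds. It would then never leave it, which is a contradiction. So the algorithm settles on some pair $(M',\nu')$, and (13) holds with that pair in all late rounds.

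The first test gives $\bar x_i\to x^*$. The second then gives
$$\|\bar x_i-x^*\|\le\sum_{j>i}2^{-2^j/(4\nu')}\le C\,2^{-2^i/(2\nu')}.$$
If $i$ is the last completed round after $k$ evaluations, then $k<5\cdot2^{i+1}$. This proves (ii). ∎

The boundedness hypothesis is customary in Łojasiewicz analyses [4, 5]. It holds in the following cases.

**Proposition 3.1.** *Let $f$ be semialgebraic, continuously differentiable and coercive.*

*(i) Suppose that $\varphi=0$ and $\nabla f$ is locally Lipschitz. Given $a$ and a bounded set of starting points, there is a ball $\mathcal V$ such that, for all small $\gamma$, Assumption 2.1 holds and the base sequences stay in a compact subset of $\mathcal V$.*

*(ii) Suppose that $\varphi=\frac12\|A\cdot-b\|^2$ and Assumption 2.1 holds with $\mathcal V=\mathbb R^n$. Then every base sequence is bounded.*

*Proof.* Adding a constant, we may assume $f\ge0$. Put $\Phi_k=\Psi_{\epsilon_k}(x_k)/\epsilon_k$, so that $\Phi_k\ge f(x_k)$.

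(i) Let $\Phi^*$ bound $\Phi_0$ over the starting points, and put $\mathcal S=\{f\le\Phi^*\}$. Let $\mathcal V$ contain the closed unit neighborhood of $\mathcal S$. Take $\gamma$ so small that Assumption 2.1 holds and $\gamma\|G_\epsilon\|\le1$ on $\mathcal S$ for $\epsilon\le1$. If $\Phi_k\le\Phi^*$, then $x_k\in\mathcal S$ and $x_{k+1}\in\mathcal V$. By (6) and $\epsilon_{k+1}<\epsilon_k$, we get $\Phi_{k+1}\le\Phi_k$. Thus the sequence stays in $\mathcal S$.

(ii) Put $g_k=\|G_{\epsilon_k}(x_k)\|$. By (6) and $\epsilon_{k+1}^{-1}-\epsilon_k^{-1}\le1/(k+3)$,
$$\Phi_{k+1}\le\Phi_k-\frac\gamma2g_k^2+\frac{\varphi(x_{k+1})}{k+3}.$$
Since $b\in\operatorname{ran}A$, we have $\varphi\le C\|\nabla\varphi\|^2$. Since $f\ge0$, we have $\|\nabla f\|^2\le2L_ff$. It follows that
$$\varphi(x_{k+1})\le2\varphi(x_k)+Cg_k^2\le C(g_k^2+\epsilon_k^2\Phi_k).$$
Hence $\Phi_{k+1}\le(1+C\epsilon_k^2/k)\Phi_k$ for large $k$. Because $\sum\epsilon_k^2/k<\infty$, the sequence $\Phi_k$ is bounded, and so is $x_k$. ∎

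We return to problem (1). In round $i$, compute a multiplier $\bar\lambda_i$ by $N$ steps of
$$\lambda\leftarrow\lambda-\gamma A\big(\nabla f(\bar x_i)+A^T\lambda\big),$$
starting from $\lambda=0$. This needs one further gradient.

**Corollary 3.1.** *In Theorem 3.1, let $\varphi=\frac12\|A\cdot-b\|^2$. Then $x^*$ is a KKT point of (1). Let $\lambda^*$ be its multiplier of minimal norm.*

*(i) After $k$ gradient evaluations and $\mathcal O(k)$ products with $A$ and $A^T$, each of the quantities*
$$\|(\bar x,\bar\lambda)-(x^*,\lambda^*)\|,\quad|f(\bar x)-f(x^*)|,\quad\|A\bar x-b\|,\quad\|\nabla f(\bar x)+A^T\bar\lambda\|$$
*is $\mathcal O(e^{-ck})$ for some $c>0$.*

*(ii) If $f$ is $C^2$ near $x^*$, then $\nabla^2f(x^*)$ is positive semidefinite on $\ker A$.*

*(iii) If $f$ is convex, then $(x^*,\lambda^*)$ is the KKT pair nearest to $(a,0)$.*

*Proof.* Along the branch, the vector $\lambda(\epsilon)=(A\chi-b)/\epsilon$ lies in $\operatorname{ran}A$ and satisfies
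$$A^T\lambda(\epsilon)=-\nabla f(\chi)-\epsilon(\chi-a).$$
Since $A^T$ is injective on $\operatorname{ran}A$, $\lambda(\epsilon)$ converges to some $\lambda^*\in\operatorname{ran}A$. Therefore $Ax^*=b$ and $\nabla f(x^*)+A^T\lambda^*=0$. A multiplier in $\operatorname{ran}A$ is the one of minimal norm.

The multiplier iteration is a contraction on $\operatorname{ran}A$, with a factor independent of $i$. Its fixed point is $-(A^T)^\dagger\nabla f(\bar x_i)$. Thus $\|\bar\lambda_i-\lambda^*\|\le Ce^{-cN}+C\|\bar x_i-x^*\|$ for large $i$, and (i) follows.

For $v\in\ker A$, stability gives $\langle\nabla^2f(\chi)v,v\rangle+\epsilon\|v\|^2\ge0$. Letting $\epsilon\downarrow0$ proves (ii).

For convex $f$, the pair $(\chi,\lambda(\epsilon))$ is the saddle point of the regularized Lagrangian in (4). When $a=0$, these saddle points converge to the minimal norm KKT pair [2, Lemma 2.1]. Translating by $a$ proves (iii). ∎

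**Corollary 3.2.** *Let $h$ be a semialgebraic map with locally Lipschitz derivative, and let $\mathcal K$ be a nonempty closed convex semialgebraic set. In Theorem 3.1, take $\varphi(x)=\frac12\operatorname{dist}^2(h(x),\mathcal K)$. Then the outputs converge R-linearly to a point $x^*$ with $\nabla\varphi(x^*)=0$. If, moreover,*
$$h(x^*)\in\mathcal K\qquad\text{and}\qquad N_{\mathcal K}(h(x^*))\cap\ker Dh(x^*)^T=\{0\},$$
*then $x^*$ is a KKT point of $\min\{f(x):h(x)\in\mathcal K\}$.*

*Proof.* Letting $\epsilon\downarrow0$ in $G_\epsilon(\chi)=0$ gives $\nabla\varphi(x^*)=0$. Let $\Pi$ be the projection onto $\mathcal K$, and put $\lambda(\epsilon)=(h(\chi)-\Pi h(\chi))/\epsilon$. Then
$$\lambda(\epsilon)\in N_{\mathcal K}(\Pi h(\chi)),\qquad\nabla f(\chi)+Dh(\chi)^T\lambda(\epsilon)+\epsilon(\chi-a)=0.$$
If $\lambda(\epsilon)$ were unbounded, normalizing would give a unit vector in $N_{\mathcal K}(h(x^*))\cap\ker Dh(x^*)^T$. So it is bounded, and any cluster point is a multiplier. ∎

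**Remark 3.1.** The anchor does not perturb the problem that is solved: $x^*$ is an exact KKT point of (1). The genericity conditions hold with probability one when $a$ and $x_0$ are drawn independently from distributions with densities. The particular anchor $a=0$ used in (2) may belong to $\mathcal N$.

**Remark 3.2.** The constants $C$ and $c$ depend on the problem, the anchor and the starting point, and they can be extremely poor. Theorem 3.1 therefore gives no uniform complexity bound over a class of functions. The weights (11) can also be exponentially large, so the method is not suited to noisy gradients or to fixed precision.

## 4. Examples

**Example 4.1.** For an integer $d\ge2$, let
$$f(x_1,x_2)=x_1^{2d}+(x_2-x_1^2)^2.$$
This polynomial is nonconvex and coercive, and the origin is its only critical point. On the parabola $x_2=x_1^2$, we have $f=x_1^{2d}$ and $\|\nabla f\|=2d|x_1|^{2d-1}$. So its Łojasiewicz exponent is at least $1-1/(2d)$, and the estimates of [4, 5] are no better than $\mathcal O(k^{-1/(2d-2)})$.

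Fourth-order growth, as required in [7], holds only for $d=2$. By Proposition 3.1(i) and Theorem 3.1, Algorithm 1 with a generic anchor, almost any start and a small step converges R-linearly for every $d$. It is not told the value of $d$.

**Example 4.2.** Let $Y\succeq0$ be an $n\times n$ matrix, let $r\ge\operatorname{rank}Y$, and consider
$$f(B)=\tfrac14\|BB^T-Y\|_F^2,\qquad B\in\mathbb R^{n\times r}.$$
This polynomial is coercive, and its minimizers are degenerate when $r>\operatorname{rank}Y$ and $n>\operatorname{rank}Y$.

We recall why every second-order stationary point is a global minimizer. At a critical point, $E=BB^T-Y$ satisfies $EB=0$. Hence $E\preceq0$ and $\operatorname{rank}Y=\operatorname{rank}B+\operatorname{rank}E$. If $E\ne0$, there are unit vectors $u,v$ with $Bv=0$ and $u^TEu<0$. Then
$$f(B+tuv^T)=f(B)+\tfrac12t^2u^TEu+\mathcal O(t^4),$$
so $B$ is not second-order stationary.

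By Proposition 3.1(i) and Corollary 3.1, with a generic anchor, almost any start and a small step, the outputs converge R-linearly to an exact factorization $Y=B^*B^{*T}$. The start need not be close to a solution.

## 5. Conclusion

For smooth semialgebraic problems, a large Łojasiewicz exponent does not prevent a first-order method from converging linearly, even without convexity. With a generic anchor, almost every bounded run of the slowly regularized gradient sequence settles on a curve of nondegenerate local minimizers. A power-law sweep of the Tikhonov parameter then places the iterates exponentially close to a holomorphic curve, whose endpoint is recovered by extrapolation. Useful bounds on the constants, and an implementation that is stable in finite precision, remain open.
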